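\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A short approach to small deviation via one large increment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azmoodeh and Viitasaari bounded the small deviation probability $\Pro(\Vert y\Vert_\infty\le\epsilon)$ of a process $y_t=X_t+\int_0^t a_s\,\ud s$ by a concentration probability for the $\ell^p$-norm of the increments of $X$, plus a tail probability for $a$. We prove their inequality in a few lines by selecting one large increment. The proof gives the same constants and covers all $p>0$ and any dependence between $X$ and $a$. It also yields a stronger inequality in which no concentration probability occurs. As an application we treat their class of Gaussian processes, defined by power bounds on the incremental variance and on its mixed derivative, with indices $0<H\le\beta<1$, $H\neq\frac12$. There the Gaussian concentration theorem is replaced by the volume of a cube. We recover their exponential rates, with a corrected threshold for the drift, and improve the rate when $H<\frac12$ and $\beta>H$.
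\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview and motivation}

The small deviation problem asks how fast $\Pro(\Vert y\Vert\le\epsilon)$ decays as $\epsilon\to0$. For Gaussian processes it can be approached through metric entropy \cite{KL}, local nondeterminism \cite{MR} or Schauder expansions \cite{Stolz}; see the survey \cite{LS}. Another classical route to upper bounds is to show that a sum of squared increments is unlikely to be small, as in \cite[Theorem 4.4]{LS} and its application by Mishura and Shevchenko \cite{MS}.

Azmoodeh and Viitasaari \cite{AV} gave an inequality of this last kind for an arbitrary process with a drift that may depend on it. Their argument is close to a step in the proof of Norris' lemma by Baudoin and Hairer \cite{BH}: one sums powers of the increments and compares the sum with a deterministic number. In the setting of Norris' lemma, Hairer and Pillai \cite[Section 3]{HP} showed that one can work with a single large increment instead. The present note applies their point of view to the theorem of \cite{AV}.

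\subsection{Main results and advantages}

Let $X$ and $a$ be real processes on $[0,T]$, possibly dependent, with $a$ almost surely integrable, and let
\begin{equation}\label{eq:y}
y_t=X_t+\int_0^t a_s\,\ud s,\qquad t\in[0,T].
\end{equation}
Our first purpose is a short proof of the main theorem of \cite{AV}, restated as Theorem \ref{thm:main} below. The original proof is already elementary. It bounds every increment by the triangle inequality, sums the powers, takes a root, applies a second triangle inequality around the centering constant, normalizes, and splits the tail of a sum of two random variables. We keep the first triangle inequality and use it once, on an interval chosen by the pigeonhole principle. Only a union bound is then left.

The shorter proof shows that concentration plays no role in the theorem. For every $\delta>0$ and every finite $S\subset[0,T-\delta]$ it gives
\begin{equation}\label{eq:intro}
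\Pro(\Vert y\Vert_\infty\le\epsilon)\le
\Pro\Big(\max_{s\in S}|X_{s+\delta}-X_s|\le3\epsilon\Big)+\Pro(\Vert a\Vert_\infty>\epsilon/\delta).
\end{equation}
On a given grid this is at least as good as the bound of \cite{AV} for every $p$ and every admissible centering constant.

The larger saving comes in the Gaussian application. In \cite{AV} it rests on the concentration theorem for Lipschitz functions and on a recentering lemma from \cite{BH}. The first term of \eqref{eq:intro} is the Gaussian measure of a cube, so we can bound it by the volume of the cube times the maximum of the density. To control the density we leave gaps between the increments, which makes their covariance matrix diagonally dominant. Under Assumption \ref{ass:G}, which is part of the hypotheses of \cite[Theorem 3.4]{AV}, this gives the exponential rates of that theorem, and a better rate when $H<\frac12$ and $\beta>H$. The drift threshold printed there has to be corrected; see Remark \ref{rmk:drift}.

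Diagonal dominance is an established tool for small deviations. It was used by Marcus and by Li and Shao; see Weber \cite[Section 6]{Weber} for an account and refinements. Thinning a family of weakly correlated variables is also standard, and the estimates of Stolz \cite{Stolz} are close in spirit. No novelty is claimed for these devices.

\subsection{Plan}

Section \ref{sec:main} contains the proof of the main theorem, followed by its three variants from \cite[Section 2]{AV} and by \eqref{eq:intro}. Section \ref{sec:exam} treats independent sums and Gaussian processes. It is not needed for the main theorem. No proof below uses a result of \cite{AV}.

\section{Main results: one large increment}\label{sec:main}

As in \cite{AV}, the norms of the processes are understood to be random variables. No continuity of paths is assumed.

\subsection{Small deviation in the supremum norm}

Let $y$ be given by \eqref{eq:y}. For $p>0$, an integer $N\ge1$ and $\delta>0$ with $N\delta\le T$, write
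\[
|\mathbf X|_p=\Big(\sum_{k=1}^N|X_{k\delta}-X_{(k-1)\delta}|^p\Big)^{1/p}.
\]
For $\epsilon>0$, the admissible parameters are
\[
\mathcal A_p(\epsilon)=\big\{(N,\delta,I)\in\mathbb N\times(0,\infty)^2:\ 4\epsilon N^{1/p}\le I,\ N\delta\le T\big\}.
\]

\begin{thm}[{\cite[Theorem 2.1]{AV}}]\label{thm:main}
For every $\epsilon>0$,
\begin{equation}\label{eq:main}
\Pro(\Vert y\Vert_\infty\le\epsilon)\le\inf_{p>0}\,\inf_{(N,\delta,I)\in\mathcal A_p(\epsilon)}
\Big\{\Pro\Big(\big||\mathbf X|_p-I\big|\ge\frac I4\Big)
+\Pro\Big(\Vert a\Vert_\infty\ge\frac{I}{4N^{1/p}\delta}\Big)\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Fix the parameters and put $r=I/(4N^{1/p})\ge\epsilon$. Suppose that neither event on the right occurs. Then $|\mathbf X|_p>3I/4=3rN^{1/p}$, so $X$ moves by more than $3r$ across one of the $N$ intervals $[(k-1)\delta,k\delta]$. Across that interval the drift moves by at most $\delta\Vert a\Vert_\infty<r$. Hence $y$ moves by more than $2r\ge2\epsilon$, and $\Vert y\Vert_\infty>\epsilon$. The union bound gives \eqref{eq:main}.
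\end{proof}

\subsection{Small deviation in other norms}

For $\alpha\in(0,1)$ put $\Vert f\Vert_\alpha=\sup_{s\ne t}|f(t)-f(s)|/|t-s|^\alpha$, and put $\Vert f\Vert_{L^1}=\int_0^T|f(s)|\,\ud s$. Part (i) of the next theorem is \cite[Theorem 2.3]{AV}. Part (ii) implies \cite[Theorem 2.2]{AV}, which requires $8\epsilon N^{1/p}\le I$ and has $I/8$ in the last probability.

\begin{thm}
Let $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $p>0$, $N\delta\le T$ and $2\epsilon\delta^\alpha N^{1/p}\le I$, then $\Pro(\Vert y\Vert_\alpha\le\epsilon)$ is at most the expression in braces in \eqref{eq:main}.
\item[(ii)] If $p\ge1$ and $(N,\delta,I)\in\mathcal A_p(\epsilon)$, then
\[
\Pro(\Vert y\Vert_\infty\le\epsilon)\le\Pro\big(\big||\mathbf X|_p-I\big|\ge I/4\big)+\Pro(\Vert a\Vert_{L^1}\ge I/4).
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Outside the two events, the preceding proof finds an interval of length $\delta$ across which $y$ moves by more than $2r$. Now $2r\ge\epsilon\delta^\alpha$, so $\Vert y\Vert_\alpha>\epsilon$.

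(ii) The $\ell^p$-norm of the increments of the drift is at most their $\ell^1$-norm, hence at most $\Vert a\Vert_{L^1}$. By Minkowski's inequality, $|\mathbf X|_p\le2N^{1/p}\Vert y\Vert_\infty+\Vert a\Vert_{L^1}$. This is less than $3I/4$ when $\Vert y\Vert_\infty\le\epsilon$ and $\Vert a\Vert_{L^1}<I/4$.
\end{proof}

\subsection{Case of Banach-valued random variables}

\begin{thm}[{\cite[Theorem 2.4]{AV}}]
Let $X$ be a random element of a Banach space, and let $L_0,\dots,L_N$ be linear functionals of norm at most one. For $p>0$ put $V=(\sum_{k=1}^N|L_kX-L_{k-1}X|^p)^{1/p}$. If $\epsilon>0$ and $4\epsilon N^{1/p}\le I$, then
\[
\Pro(\Vert X\Vert\le\epsilon)\le\Pro(|V-I|\ge I/2).
\]
\end{thm}

\begin{proof}
If $V>I/2\ge2\epsilon N^{1/p}$, then $|L_kX-L_{k-1}X|>2\epsilon$ for some $k$, so $\Vert X\Vert>\epsilon$.
\end{proof}

\subsection{Relation to concentration of measures}

In the proof of Theorem \ref{thm:main}, the parameters $p$ and $I$ serve only to produce a large increment. We can ask for that increment directly. For $\delta>0$ and a finite set $S\subset[0,T-\delta]$, let
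\[
M_{S,\delta}=\max_{s\in S}|X_{s+\delta}-X_s|,
\]
with $M_{S,\delta}=0$ if $S$ is empty.

\begin{thm}\label{thm:max}
For every $\epsilon>0$ and all such $S$ and $\delta$,
\begin{equation}\label{eq:max}
\Pro(\Vert y\Vert_\infty\le\epsilon)\le\Pro(M_{S,\delta}\le3\epsilon)+\Pro(\Vert a\Vert_\infty>\epsilon/\delta).
\end{equation}
\end{thm}

\begin{proof}
If $M_{S,\delta}>3\epsilon$ and $\delta\Vert a\Vert_\infty\le\epsilon$, then $|y_{s+\delta}-y_s|>2\epsilon$ for some $s\in S$.
\end{proof}

Let $(N,\delta,I)\in\mathcal A_p(\epsilon)$ and $S=\{0,\delta,\dots,(N-1)\delta\}$. Write $r=I/(4N^{1/p})\ge\epsilon$, and bound $\Pro(\Vert y\Vert_\infty\le\epsilon)$ by applying \eqref{eq:max} at the radius $r$. Since $M_{S,\delta}\le3r$ implies $|\mathbf X|_p\le3I/4$, each of the two resulting terms is at most the corresponding term of \eqref{eq:main}. The gain can be large.

\begin{exm}
Let $a=0$ and $X=\xi W$, where $W$ is a Brownian motion and $\xi$ is independent of $W$ and uniform on $\{1,2\}$. For any $v\ge 0$, at most one of $v$ and $2v$ lies in $(3I/4,5I/4)$. Conditioning on $W$ shows that the right side of \eqref{eq:main} is at least $\frac12$ for every $\epsilon$. On the other hand, for $\delta=36\epsilon^2$ we have $\Pro(|W_\delta|\le3\epsilon)\le(2\pi)^{-1/2}<\frac12$. With adjacent intervals, \eqref{eq:max} therefore gives the bound $2^{-\lfloor T/(36\epsilon^2)\rfloor}$.
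\end{exm}

\section{Examples}\label{sec:exam}

\subsection{Sum of independent random variables}

Let $Z_1,\dots,Z_n$ be independent, with $|Z_k|\le R$ and $\E|Z_k|\ge m>0$, and let $0<\epsilon\le m/4$. One step of size greater than $m/2$ forces a partial sum out of $[-\epsilon,\epsilon]$. Since $m\le m/2+R\,\Pro(|Z_k|>m/2)$, independence gives
\[
\Pro\Big(\max_{k\le n}|Z_1+\dots+Z_k|\le\epsilon\Big)\le\Big(1-\frac m{2R}\Big)^n\le\exp\Big(-\frac{nm}{2R}\Big).
\]
As $m\le R$, this improves the bound $2\exp(-nm^2/(4R^2))$ obtained from Hoeffding's inequality in \cite[Section 3.1]{AV}.

\subsection{Gaussian processes}

\begin{ass}\label{ass:G}
Let $0<H\le\beta<1$, $H\ne\frac12$ and $b,K>0$. The process $X$ is centered Gaussian. For $s\ne t$ in $[0,T]$, the function $\sigma^2(s,t)=\E(X_t-X_s)^2$ is $C^1$, has a mixed second derivative, and satisfies
\[
\sigma^2(s,t)\ge b^2|t-s|^{2\beta},\qquad
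|\partial_s\partial_t\sigma^2(s,t)|\le K|t-s|^{2H-2}.
\]
\end{ass}

The class $\mathcal X^{(H,\beta)}$ of \cite{AV} also requires $\sigma^2(s,t)\le C|t-s|^{2H}$, which we do not use. The only Gaussian estimate we need is the following classical one.

\begin{lem}\label{lem:cube}
Let $u>0$, and let $Z$ be a centered Gaussian vector in $\mathbb R^n$ whose covariance matrix satisfies $\Gamma_{ii}\ge4u^2$ and $\sum_{j\ne i}|\Gamma_{ij}|\le2u^2$ for every $i$. Then $\Pro(\max_i|Z_i|\le u)\le\pi^{-n/2}$.
\end{lem}

\begin{proof}
From $2|v_iv_j|\le v_i^2+v_j^2$ we get $\langle v,\Gamma v\rangle\ge2u^2|v|^2$, so $\det\Gamma\ge(2u^2)^n$. The density of $Z$ is thus at most $(4\pi u^2)^{-n/2}$, and the cube has volume $(2u)^n$.
\end{proof}

\begin{thm}\label{thm:gauss}
Let $X$ satisfy Assumption \ref{ass:G}, let $y$ be given by \eqref{eq:y}, and put
\[
\gamma=\frac{1-\beta}{\beta(1-H)},\qquad\theta=\min(1,2-2H),\qquad L=(6/b)^{1/\beta}.
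\]
There is $c>0$, depending only on $H,\beta,b,K$, such that for all $\epsilon\in(0,1)$,
\begin{equation}\label{eq:gauss}
\Pro(\Vert y\Vert_\infty\le\epsilon)\le2\exp\big(-c\,(T\epsilon^{-\gamma})^\theta\big)
+\Pro\big(\Vert a\Vert_\infty>L^{-1}\epsilon^{1-1/\beta}\big).
\end{equation}
\end{thm}

\begin{proof}
Put $\delta=L\epsilon^{1/\beta}$, $x=T\epsilon^{-\gamma}$ and $n=\lfloor\kappa x^\theta\rfloor$, where $\kappa\in(0,1]$ is a small constant depending only on $H,\beta,b,K$. By Theorem \ref{thm:max}, it suffices to find $S$ with
\begin{equation}\label{eq:cube}
\Pro(M_{S,\delta}\le3\epsilon)\le\pi^{-n/2}\le2\exp(-cx^\theta).
\end{equation}
The second inequality holds with $c=\frac\kappa2\log\pi$, and the first is trivial if $n=0$.

Let $n\ge1$ and $h=T/n$. Then $x\ge1$, so $n\le\kappa x$ and $h\ge\epsilon^\gamma/\kappa$. Since $\gamma\le1/\beta$, we have $h\ge2\delta$ provided $\kappa\le1/(2L)$. Take $S=\{0,h,\dots,(n-1)h\}$, and let $\Gamma$ be the covariance matrix of the variables $Z_i=X_{ih+\delta}-X_{ih}$, $0\le i<n$. Then $\Gamma_{ii}\ge b^2\delta^{2\beta}=36\epsilon^2$.

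For $i\ne j$, with $s=ih$ and $t=jh$, we have
\[
2\Gamma_{ij}=\sigma^2(s+\delta,t)+\sigma^2(s,t+\delta)-\sigma^2(s,t)-\sigma^2(s+\delta,t+\delta).
\]
The intervals $[s,s+\delta]$ and $[t,t+\delta]$ are at distance at least $h|i-j|/2$. Two applications of the mean value theorem give $|\Gamma_{ij}|\le2K\delta^2(h|i-j|)^{2H-2}$. As $H\ne\frac12$, we have $\sum_{k=1}^nk^{2H-2}\le C_Hn^{\max(0,2H-1)}$. With $q=\max(1,2-2H)$, so that $q\theta=2-2H$, it follows that
\[
\sum_{j\ne i}|\Gamma_{ij}|\le4KC_H\,\delta^2T^{2H-2}n^q
\le4KC_H\,\kappa\,\delta^2(x/T)^{2-2H}=4KC_HL^2\kappa\,\epsilon^2 .
\]
For small $\kappa$ this is at most $18\epsilon^2$. Lemma \ref{lem:cube} with $u=3\epsilon$ now gives \eqref{eq:cube}.
\end{proof}

\begin{rmk}
For $H>\frac12$ the rate in \eqref{eq:gauss} is $T^{2-2H}\epsilon^{-(2-2\beta)/\beta}$, as in \cite[Theorem 3.4]{AV}. For $H<\frac12$ it is $T\epsilon^{-\gamma}$, against $T\epsilon^{-(1+2H-2\beta)/\beta}$ there. In this case
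\[
\beta\gamma=1-\frac{\beta-H}{1-H}\ge1-2(\beta-H),
\]
with strict inequality when $\beta>H$. In particular $\gamma$ is always positive, whereas the earlier exponent is positive only for $\beta<H+\frac12$.
\end{rmk}

\begin{exm}[fractional Brownian motion]
Let $X=B^H$, so that $\sigma^2(s,t)=|t-s|^{2H}$. For $H<\frac12$, Assumption \ref{ass:G} holds with $\beta=H$ and $b=1$. Thus \eqref{eq:cube} holds with $\delta=(6\epsilon)^{1/H}$ and $x^\theta=T\epsilon^{-1/H}$. For $H=\frac12$ the same estimate follows from Lemma \ref{lem:cube} applied to $\lfloor T/\delta\rfloor$ adjacent increments, which are independent. Hence, for $H\le\frac12$ and $\epsilon\in(0,1)$,
\[
\Pro(\Vert B^H\Vert_\infty\le\epsilon)\le2\exp(-cT\epsilon^{-1/H}).
\]
Next let $0<\alpha<H\le\frac12$ and $0<\epsilon\le\frac12$, and put $\delta=(2\epsilon)^{1/(H-\alpha)}\le1$. If $\Vert B^H\Vert_\alpha\le\epsilon$, every increment over an interval of length $\delta$ has size at most $\epsilon\delta^\alpha=\delta^H/2$. Applying \eqref{eq:cube} with $\delta^H/6$ in place of $\epsilon$ gives
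\[
\Pro(\Vert B^H\Vert_\alpha\le\epsilon)\le2\exp\big(-c'T\epsilon^{-1/(H-\alpha)}\big),
\]
with $c'>0$ depending only on $H$ and $\alpha$. Both powers of $\epsilon$ are known to be optimal \cite{Shao,MR,KLS}.
\end{exm}

\begin{rmk}\label{rmk:drift}
The drift threshold in \eqref{eq:gauss} has order $\epsilon^{1-1/\beta}$, which agrees with the discussion in \cite[Section 2.4]{AV}. The statement of \cite[Theorem 3.4]{AV} has order $\epsilon^{1-2/\beta}$ instead. That version cannot hold in general. Indeed, for $X=B^H$ on $[0,1]$ and $\beta=H$, no threshold $c_0\epsilon^{-\eta}$ with $c_0>0$ and $\eta>1/H-1$ is valid for all drifts.

To see this, choose $\alpha\in(0,H)$ with $\eta>1/\alpha-1$. The paths are $\alpha$-H\"older, so $E=\{\Vert X\Vert_\alpha\le\ell\}$ has positive probability for some $\ell>0$. Let $U$ be uniform on $(0,1)$ and independent of $X$. Set $X_t=0$ for $t<0$ and
\[
a_t=-\mathbf 1_E\,(X_t-X_{t-U})/U .
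\]
Then $\Vert a\Vert_\infty\le\ell U^{\alpha-1}$. On $E$ we have $y_t=U^{-1}\int_{t-U}^t(X_t-X_s)\,\ud s$, so $\Vert y\Vert_\infty\le\ell U^\alpha$. Consequently, as $\epsilon\to0$,
\[
\Pro(\Vert y\Vert_\infty\le\epsilon)\ge\Pro(E)(\epsilon/\ell)^{1/\alpha},\qquad
\Pro(\Vert a\Vert_\infty\ge c_0\epsilon^{-\eta})=O(\epsilon^{\eta/(1-\alpha)})=o(\epsilon^{1/\alpha}).
\]
The exponential term is also $o(\epsilon^{1/\alpha})$, whatever its constants, so the inequality fails for small $\epsilon$. This correction does not affect Theorem \ref{thm:main}.
\end{rmk}

\end{document}
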